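# Forecasting the Generalization Performance of a Neural Network Trained for a Fixed Number of Epochs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that the test performance of a neural network trained on $N$ examples can be forecast from a pilot sample of only $o(N)$ examples. The network has fixed depth, arbitrary widths, a bounded smooth activation, and initial weights of bounded norm. All layers are trained by stochastic gradient descent in the feature-learning scaling, with any batch size and a fixed number of epochs. Backpropagated signals are clipped, which is unnecessary for networks of bounded width. The data may follow any distribution whose inputs have length $O(\sqrt N)$ and second moment $O(1)$ in every direction. The forecasts cover bounded Lipschitz performance measures, hold simultaneously for $e^{o(N)}$ candidate networks, and give conservative predictions of error rate, recall, precision, and $F_1$. The result is asymptotic. In general the pilot size cannot be lowered to $N^{1-\gamma}$ for any $\gamma>0$.

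## 1 Introduction

Labeled examples are usually the expensive part of building a classifier, and most decisions about them are made before they exist. Someone who holds a small pilot sample and considers collecting a much larger one needs to know three things:

- What performance will the learner reach on the large sample?
- How strongly will it overfit there?
- Which of several architectures or parameter settings will be best at that size?

For a support vector machine (SVM) and a sample already in hand, the $\xi\alpha$-estimators of [Joachims, 2000] answer such questions from one training run, without a model of the data. This paper asks whether they can be answered before the sample has been collected, and for a learner that is not convex and learns its own features.

For networks trained by stochastic gradient descent (SGD) the answer is yes, under the conditions of sections 2.1 and 4. These are a second-moment scaling of the inputs, bounded smooth activations, bounded initial norms and learning rate, clipped backpropagation, and a fixed depth and number of epochs. **For every fixed factor $t$ and every accuracy, a pilot of $N/t$ examples determines the training and test performance on $N$ examples, once $N$ is large** (theorem 2). How large $N$ must be does not depend on the distribution, the input dimension, the widths, or the batch size. The pilot may be far too small for any method to learn from it.

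Section 2 describes the task, section 3 reviews earlier methods, and section 4 defines the learner. Section 5 proves a general theorem on estimating the output of a computation of bounded depth from a small sample. Section 6 applies it to SGD, which may take order $N$ sequential steps, and proves a lower bound on the pilot size.

## 2 The Classification Task

Examples $(x,y)$ are drawn i.i.d. from an unknown distribution, with $y\in\{-1,+1\}$. The learner will receive $N$ of them. The forecaster knows $N$ and the learner, and sees an independent pilot sample.

### 2.1 Representation

Inputs lie in a separable Hilbert space $H$. The only assumption on the distribution is that, for a constant $\kappa\ge1$,

$$\|x\|^2\le\kappa N\qquad\text{and}\qquad \mathbb E\langle\theta,x\rangle^2\le\kappa\|\theta\|^2\quad\text{for all }\theta\in H. \tag{1}$$

The distribution may change with $N$. Condition (1) allows dense data, such as the uniform distribution on $\{-1,1\}^N$. It also allows data as sparse as text.

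For example, let each document consist of one of $N$ equally likely words, represent word $k$ by $\sqrt N e_k$, and label the words at random. A pilot of size $o(N)$ contains a vanishing fraction of the vocabulary, so every classifier trained on it is at chance level. A sample of size $N$ contains a constant fraction.

### 2.2 Performance Measures

A *score* is a bounded function $\varphi(y,u)$ that is Lipschitz in $u$. The *test score* of a real-valued rule $f$ is $\mathbb E\,\varphi(y,f(x))$, taken over a new example. The *training score* is the corresponding average over the training sample.

The usual measures for the classifier $\operatorname{sign}f$ are built from

$$TP=\Pr(y=1,f>0),\qquad FN=\Pr(y=1,f\le0),\qquad FP=\Pr(y=-1,f>0).$$

They are

$$Err=FN+FP,\quad Rec=\frac{TP}{TP+FN},\quad Prec=\frac{TP}{TP+FP},\quad F_1=\frac{2TP}{2TP+FN+FP}.$$

## 3 Existing Methods

### 3.1 Resampling and the $\xi\alpha$-Estimators

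Leave-one-out on $n$ examples is unbiased for the expected error at size $n-1$ [Lunts and Brailovskiy, 1967]. The $\xi\alpha$-estimators bound the leave-one-out error of an SVM and so inherit a conservative bias [Joachims, 2000]. Neither reaches beyond the available sample size.

For arbitrary learners no method can. The values of a random polynomial of degree $N/2$ over a large finite field are independent and uniform at any $N/2$ distinct points. Yet interpolation from $N$ points learns the polynomial exactly. A positive result must therefore use the structure of the learner.

### 3.2 Fitted and Modelled Learning Curves

In practice one fits a parametric curve to the performance at small sizes [Cortes et al., 1994][Kaplan et al., 2020][Viering and Loog, 2023]. The forecast is then only as reliable as the assumed form. Other work predicts performance from statistics of the data, with analyses built on ridge regression [Karkada et al., 2025][arXiv:2612.50236].

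The training dynamics of networks have been computed in high-dimensional limits, both for one pass over the data [Saad and Solla, 1995] and with reuse of examples [Celentano et al., 2021][Gerbelot et al., 2024]. These analyses start from a specified model, with Gaussian inputs or independent coordinates and a known mechanism for the labels. The present paper uses the same scaling, but the distribution is unknown and subject only to (1).

### 3.3 Estimating the Unseen

[Good and Toulmin, 1956] predict the number of new species in a larger sample, and [Orlitsky et al., 2016] extend the range to a logarithmic multiple of the pilot size. Polynomial approximation and moment matching are the standard tools for such problems [Wu and Yang, 2019].

The closest predecessor for learning is [Kong and Valiant, 2018]. It estimates the error of the best linear predictor from a number of examples sublinear in the dimension, with explicit rates. Its classification results assume Gaussian inputs and a logistic model, and it names more general model classes and losses as an open direction. The target here is the performance that a nonlinear learner actually reaches at a finite sample size, including the effect of overfitting.

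## 4 Neural Networks

Every space $\mathbb R^m$ of neurons carries the normalized inner product $\langle u,v\rangle=\frac1m\sum_j u(j)v(j)$. Adjoints and norms refer to it. For operators, $\|M\|$ is the Hilbert–Schmidt norm and $\|M\|_{op}$ the operator norm. The operator $u\otimes v$ maps $w$ to $\langle v,w\rangle u$.

A network of depth $L\ge1$ with widths $m_1,\dots,m_{L-1}$ and $m_L=1$ computes

$$h^0=x,\qquad g^l=W_lh^{l-1}+v_l,\qquad h^l=\sigma(g^l),\qquad f(x)=g^L .$$

The activation $\sigma$ acts entrywise. It is bounded and has a bounded Lipschitz derivative, as $\tanh$ does. The loss $\ell(y,u)$ has a derivative $\ell'$ in $u$ that is bounded and Lipschitz. It need not be convex. Backpropagation computes

$$\delta^L=\ell'(y,f(x)),\qquad \delta^l=\sigma'(g^l)\odot\operatorname{clip}_\Lambda\!\big(W_{l+1}^*\delta^{l+1}\big),$$

where $\odot$ is the entrywise product and $\operatorname{clip}_\Lambda$ truncates each entry to $[-\Lambda,\Lambda]$.

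**Definition 1 (Training)** *Fix a bound $B$ and a number $T$ of epochs. A configuration consists of*

- *the widths,*
- *initial parameters with $\|W_1\|\le B$, $\|W_l\|_{op}\le B$ for $l\ge2$, and $\|v_l\|\le B$,*
- *a learning rate $\eta\in[0,B]$ and a batch size between $1$ and $N$.*

*In each epoch the $N$ examples are shuffled uniformly at random and cut into consecutive batches. A batch $I$ updates every layer by*

$$W_l\leftarrow W_l-\frac\eta N\sum_{i\in I}\delta_i^l\otimes h_i^{l-1},\qquad v_l\leftarrow v_l-\frac\eta N\sum_{i\in I}\delta_i^l. \tag{2}$$

In the widths this is the feature-learning scaling of [Yang and Hu, 2021]. In the input layer it is the scaling of [Saad and Solla, 1995]. Since $\|x\|^2$ may be of order $N$, one visit can change an example's own hidden representation by order one. The network can therefore both learn features and memorize. The initial parameters may be random or pretrained on other data, in which case the results apply conditionally on them.

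Clipping is often inactive. Suppose the initial $W_l^*$, $l\ge2$, are bounded by a constant as operators in the maximum norm. Training changes this operator norm by at most $\eta T\sup|\delta^l|\sup|\sigma|$. Going down from $l=L$, all backpropagated entries are then bounded by a constant. For $\Lambda$ above that constant, (2) is plain SGD. This covers all networks of bounded width. It also covers two-layer networks $\frac1m\sum_j a_jh^1(j)+v_2$ of any width with bounded initial $a_j$.

## 5 Estimators for Computations of Bounded Depth

This section treats a general class of computations. Two facts drive the construction. First, a stable quantity is close to a sum of terms that each depend on few examples. Second, an expected product of such terms can be estimated by reusing the same examples in different factors. Alternating between the two carries the estimate through one nonlinearity after another.

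### 5.1 Circuits

Consider an i.i.d. sequence $(x_i,\mu_i)$, $i\ge1$, whose inputs satisfy (1). The *mark* $\mu_i$ lies in a finite set. Later it will hold the label and the times at which the example is visited. Put $\bar x_i=(x_i,1)\in H\oplus\mathbb R$.

A *block* is a finite union of intervals $(p,q]$ with nonnegative rational endpoints. Its *size* $|a|$ is its total length. Write $i\in a$ if $i/N\in a$, and let $S_a$ denote these examples.

**Definition 2 (Circuit)** *A circuit is a finite sequence of nodes of two kinds.*

*A weight node is an operator $M:H\oplus\mathbb R\to\mathbb R^m$. It is a fixed operator of bounded Hilbert–Schmidt norm, or a linear combination of earlier weight nodes, or a sum*

$$M=\frac1N\sum_{k\in b}h_k\otimes\Pi\bar x_k. \tag{3}$$

*Here $h$ is an earlier signal node on the block $b$, and $\Pi$ is the projection onto $H$ or onto $\mathbb R$.*

*A signal node on a block $a$ is a family of vectors $h_i\in\mathbb R^m$, $i\in a$, given by*

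$$h_i(j)=\psi\big(\mu_i,\,g_i^1(j),\dots,g_i^r(j)\big), \tag{4}$$

*with $\psi$ bounded and Lipschitz. Each argument is either $g_i^s=M\bar x_i$ for an earlier weight node $M$, or $g_i^s=Ah'_i$ for an earlier signal node $h'$ on $a$ and a fixed $A$ of bounded operator norm.*

The norm of a signal is given by $\|h\|^2=\frac1N\sum_{i\in a}\|h_i\|^2$. A circuit *reads* the union of its blocks. A weight node $M$ with $m=1$ has the scalar *output* $M(0,1)$.

The *shape* of a circuit consists of its graph, blocks, functions $\psi$, coefficients, set of marks, and the bound on its fixed operators. An *instance* specifies everything else: $N$, $H$, the distribution, the widths, and the fixed operators.

In this section, constants $c$ depend only on $\kappa$ and the shapes involved. A statement "for all instances" refers to all $N$ divisible by a suitable integer $Q$, which depends only on $\kappa$, the shapes, and the stated accuracies. In particular, $N$ may be assumed large.

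### 5.2 Stability

Under (1) the sample covariance matrix need not have bounded norm, as the one-word documents show. The following lemma provides a substitute. Put

$$\chi(u)=\min(u^2,|u|),\qquad \varrho(s)=s\log(e+1/s).$$

The function $\varrho$ is increasing and concave, with $\varrho(0)=0$. It matters in section 6.1 that the logarithm appears only to the first power.

**Lemma 1 (Regular Samples)** *For each block $U$ there is $K=K(\kappa,|U|)$ such that, with probability at least $1-cN^{-3}$,*

$$\frac1N\sum_{i\in U}\chi(\|M\bar x_i\|)\le K\varrho(\|M\|^2) \tag{5}$$

*for all $m$ and all $M:H\oplus\mathbb R\to\mathbb R^m$.*

**Proof** Let $n=|U|N$. Note that $\|\bar x\|^2\le2\kappa N$ and $\mathbb E\langle\theta,\bar x\rangle^2\le2\kappa\|\theta\|^2$.

The relative deviation inequality of Vapnik and Chervonenkis [Boucheron et al., 2005, theorem 5.1] has the following consequence. Take $n'$ i.i.d. points and a class of sets with growth function $G$. With probability at least $1-\delta$, every set $A$ of the class contains at most $2n'\Pr(A)+4\log(4G(2n')/\delta)$ of the points.

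This is used as in sample compression [Littlestone and Warmuth, 1986]. Condition on $k\ge1$ given inputs. For the other inputs consider the sets $\{|\langle\theta',\bar x\rangle|>s\}$, with $s>0$ and $\theta'$ in the span of the $k$ given vectors $\bar x_i$. They are unions of two half-spaces in at most $k$ dimensions, so $\log G(2n)\le ck\log(en/k)$. Take $\delta=(en/k)^{-k}n^{-4}$ and sum over all choices of the given inputs. With probability at least $1-n^{-3}$,

$$\#\{i:|\langle\theta',\bar x_i\rangle|>s\}\le c\big(n/s^2+k\log(en/k)\big) \tag{6}$$

for all $s>0$, all $k\ge1$, and all $\theta'$ of norm at most $1$ in the span of $k$ sample vectors. Assume this event.

Fix a unit vector $\theta$ and choose sample vectors greedily. Let $\theta_k$ be the projection of $\theta$ onto the span of the first $k$ chosen vectors, and let $r_k=\max_i|\langle\theta-\theta_k,\bar x_i\rangle|$. The next vector is one that attains this maximum. The process stops when $r_k=0$. The increments $\theta_{k+1}-\theta_k$ are orthogonal and have squared length at least $r_k^2/(2\kappa N)$. Hence $\sum_kr_k^2\le2\kappa N$.

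Let $k(s)$ be the first $k$ with $r_k\le s$, and put $p(s)=k(s)/n$. Since $k(s)\le\#\{k:r_k>s\}$,

$$\int_0^\infty s\,p(s)\,ds\le c. \tag{7}$$

If $|\langle\theta,\bar x_i\rangle|>2s$, then $|\langle\theta_{k(s)},\bar x_i\rangle|>s$. For $s\ge1$ one has $p\log(e/p)\le4p\log(es)+2s^{-2}$, as is seen by distinguishing $p\ge s^{-4}$ from $p<s^{-4}$. By (6), the fraction of indices with $|\langle\theta,\bar x_i\rangle|>2s$ is therefore at most $c\,(s^{-2}+p(s)\log(es))$ for $s\ge1$.

Let $r>0$ and $R=\max(1,1/r)$. The derivative of $s\mapsto\chi(2rs)$ is at most $8r^2\min(s,R)$. Thus

$$\frac1n\sum_i\chi(r\langle\theta,\bar x_i\rangle)\le cr^2\Big(1+\int_1^\infty\min(s,R)\big(s^{-2}+p(s)\log(es)\big)ds\Big)\le cr^2\log(eR)\le c\varrho(r^2).$$

The middle step uses (7) and $\min(s,R)\log(es)\le s\log(eR)$ for $s\ge1$. This proves (5) for $m=1$.

For general $m$, apply this case to $M^*\zeta$, where $\zeta$ is standard Gaussian with respect to the inner product of $\mathbb R^m$. Then $\langle M^*\zeta,\bar x_i\rangle$ is Gaussian with variance $\|M\bar x_i\|^2$, so $\chi(\|M\bar x_i\|)\le c\,\mathbb E_\zeta\chi(\langle M^*\zeta,\bar x_i\rangle)$. Since $\mathbb E\|M^*\zeta\|^2=\|M\|^2$, Jensen's inequality finishes the proof. ∎

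Call $S_U$ *regular* if (5) holds. Regularity does not involve the marks. On a regular sample,

$$\frac1N\sum_{i\in U}\|M\bar x_i\|\le c\|M\|,\qquad\quad \Big\|\frac1N\sum_{i\in U}h_i\otimes\bar x_i\Big\|\le c\|h\|^{1/2}\quad\text{if all }\|h_i\|\le1. \tag{8}$$

The first bound follows from $u\le1+\chi(u)$ and homogeneity. For the second, use

$$wu\le w^2+\chi(u)\qquad(0\le w\le1,\ u\ge0). \tag{9}$$

With $r=\|h\|$ and $\|M\|=1$, this gives $\frac rN\sum_i\langle h_i,M\bar x_i\rangle\le r^2+K\varrho(r^2)\le cr^{3/2}$. Now take the supremum over $M$.

On arbitrary samples, the first bound in (8) holds with $c\sqrt N$ in place of $c$. Suppose the input nodes $X^1,\dots,X^r$ of a signal $h$ are replaced by other values $Y^1,\dots,Y^r$, giving $h'$. Because $\psi$ is bounded and Lipschitz,

$$\|h-h'\|^2\le\Gamma\sum_s\|X^s-Y^s\|, \tag{10}$$

where $\Gamma=c$ on regular samples and $\Gamma=c\sqrt N$ otherwise. In particular $\mathbb E\Gamma^2\le c$.

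**Lemma 2 (Continuity in the Sample)** *Let a circuit read $U$. Every node $X$ has norm at most $c$ on regular samples and at most $c\sqrt N$ on all samples. Every output is bounded by $c$ on all samples. There is $\alpha\in(0,1/2]$, depending only on the shape, such that two regular samples differing in at most $\lambda N$ marked examples give values with $\|X-X'\|\le c\lambda^\alpha$.*

**Proof** Signals and outputs are bounded by construction. For (3), use (8) or $\|\bar x\|^2\le2\kappa N$.

Continuity follows by induction over the nodes. In (3), the changed examples contribute at most $c\lambda^{1/4}$ by (8), applied to each sample. The unchanged examples contribute at most $c\|h-h'\|^{1/2}$. In (4), the changed examples contribute at most $c\lambda$ to the squared norm, and (10) covers the others. ∎

**Lemma 3 (Variability of an Output)** *For every output $F$ and every $\epsilon>0$ there is $c_\epsilon>0$ such that, for all instances,*

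$$\Pr\big(S_U\text{ is regular and }|F-\mathbb EF|>\epsilon\big)\le8e^{-c_\epsilon N}.$$

**Proof** Let $F_0$ be a median of $F$. The regular samples with $F\le F_0$ form a set $A$ of probability at least $1/4$. An i.i.d. sample of size $n$ has Hamming distance at least $s$ from a set $A$ with probability at most $e^{-s^2/n}/\Pr(A)$ [Talagrand, 1995, proposition 2.1.1]. By lemma 2,

$$\Pr\big(S_U\text{ is regular and }F>F_0+c\lambda^\alpha\big)\le4e^{-\lambda^2N/|U|}.$$

The lower tail is symmetric. Choose $\lambda$ with $c\lambda^\alpha\le\epsilon/3$. Since $F$ is bounded, $|F_0-\mathbb EF|\le\epsilon/2$ for large $N$. ∎

For the next lemma, let $J$ be a block. If $X$ is a signal on $a$, assume $a\subseteq J$. The blocks of the circuit partition $U\setminus J$ into *atoms*. Divide each atom into $q$ equal *classes*, and each class into $r$ equal *cells*. A *transversal* is a union of cells that contains at most one cell from each class. Write $\|X\|_{L^2}^2=\mathbb E\|X\|^2$.

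**Lemma 4 (Approximation by Terms with Few Examples)** *For every node $X$ and every $\epsilon>0$, all sufficiently large $q$ have the following property. For every $r$ there are coefficients $c_A$, independent of the instance, such that for all instances*

$$\Big\|X-\sum_{A\text{ transversal}}c_A\,\mathbb E[X\mid S_{J\cup A}]\Big\|_{L^2}\le\epsilon .$$

The point is that $q$ does not depend on $r$. Transversals can therefore be made as small as desired.

**Proof** Take the orthogonal decomposition $X=\sum_IX_I$ of [Hoeffding, 1948][Efron and Stein, 1981], conditionally on $S_J$. Here $I$ ranges over sets of examples in $U\setminus J$. Let $w_k=\sum_{|I|=k}\|X_I\|_{L^2}^2$.

Resample each example outside $J$ independently with probability $\lambda$, and call the new value $X'$. Lemmas 1 and 2 give

$$\sum_{k\ge1/\lambda}w_k\le2\sum_kw_k\big(1-(1-\lambda)^k\big)=\mathbb E\|X-X'\|^2\le c\lambda^{2\alpha}+cN^{-2}.$$

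Let $\mathbb E_D$ integrate out the examples in $D$. For each class $D$ apply the operator

$$\sum_{\text{cells }b\subseteq D}\mathbb E_{D\setminus b}-(r-1)\mathbb E_D .$$

It keeps $X_I$ if $I$ meets at most one cell of $D$, and removes it otherwise. The product of these operators, applied to $X$, is a sum of the stated form.

Every removed $I$ has two elements in one class. The node $X$ is invariant under permutations of the examples within an atom. Hence $\|X_I\|_{L^2}$ depends only on how many elements $I$ has in each atom. Among sets with given counts and total size $k$, a fraction of at most $k^2/q$ has two elements in one class. The squared error is therefore at most

$$c\lambda^{2\alpha}+cN^{-2}+\frac{c}{\lambda^2q}.$$

Choose $\lambda$ first and then $q$. ∎

### 5.3 Reusing Examples

A *substitution* $\pi$ refills blocks with examples from other positions, by piecewise rational translations. Write $F^\pi$ for a function $F$ evaluated after the substitution.

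**Lemma 5 (Merging Blocks)** *Let finitely many disjoint blocks be grouped into families, and let the blocks of family $k$ have common size $\beta_k$. For all $\epsilon,\delta>0$ there are a block $J'$ of size at most $\sum_k\beta_k+\delta$, finitely many substitutions $\pi$ that draw only on $J'$, and real coefficients $c_\pi$ with the following property.*

*Let $F$ be a product of factors bounded by $1$ in absolute value, each of which depends on at most one block of every family. Then*

$$\Big|\mathbb EF-\sum_\pi c_\pi\mathbb EF^\pi\Big|\le\epsilon .$$

*No factor receives the same example twice. The $\pi$ and $c_\pi$ do not depend on $F$, $N$, or the distribution.*

**Proof** Use induction on the number of blocks minus the number of families. If this is zero, there is nothing to prove.

Otherwise take two blocks $a,a'$ of one family. Cut $a$ into $m$ equal parts, and let $\mathbb E_j$ integrate out part $j$. The operator $\mathcal D=\sum_j(\mathrm{Id}-\mathbb E_j)$ is self-adjoint on square-integrable functions of $S_a$. Its spectrum lies in $\{0,\dots,m\}$, and its kernel consists of the constants.

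Let $d=\lfloor m\min(1,\delta/(2|a|))\rfloor$, let $T_d$ be the Chebyshev polynomial of degree $d$, and put

$$p(s)=T_d\Big(\frac{m+1-2s}{m-1}\Big)\Big/\,T_d\Big(\frac{m+1}{m-1}\Big).$$

Then $p(0)=1$. Since $T_d(1+u)\ge1+d^2u$ for $u\ge0$, one has $|p|\le(1+2d^2/m)^{-1}$ on $[1,m]$. This is at most $\epsilon/2$ for large $m$, because $d$ grows linearly in $m$. Expanding gives $p(\mathcal D)=\sum_{|I|\le d}c_I\mathbb E_I$ with $\mathbb E_I=\prod_{j\in I}\mathbb E_j$. For every $G$ with $|G|\le1$ it follows that

$$\Big\|\sum_{|I|\le d}c_I\mathbb E_IG-\mathbb EG\Big\|_{L^2}\le\epsilon/2. \tag{11}$$

Condition on all blocks other than $a$ and $a'$. No factor depends on both, so $F=F_1(S_a)F_2(S_{a'})$. Add a new block of size $d|a|/m\le\delta/2$. Let $S_a^I$ be $S_a$ with the parts in $I$ replaced by parts of the new block. By (11),

$$\Big|\mathbb EF-\sum_Ic_I\,\mathbb E\big[F_1(S_a)F_2(S_a^I)\big]\Big|\le\epsilon/2 .$$

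Each new product satisfies the hypothesis, with $a'$ removed and the new block as a family of its own. Apply the induction hypothesis with accuracy $\epsilon/(2\sum_I|c_I|)$ and with $\delta/2$. ∎

The polynomial $p$ is the one used to approximate the OR function in [Nisan and Szegedy, 1994]. Applying such a polynomial to an operator, in order to approximate the projection onto its kernel, is also the idea behind the ground-state projectors of [Arad et al., 2013].

### 5.4 Bias

Lemmas 4 and 5 together show that a circuit can be imitated, in expectation, by one that reads arbitrarily few examples.

**Theorem 1 (Bias of the Small-Sample Circuit)** *Let $X$ be a node and $J$ a block, with $a\subseteq J$ if $X$ is a signal on $a$. For all $d,\epsilon>0$ there is a node $\hat X$ of the same kind whose circuit reads only $J$ and one further block of size at most $d$, such that for all instances*

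$$\big\|\mathbb E[\hat X-X\mid S_J]\big\|_{L^2}\le\epsilon .$$

*The shape of $\hat X$ does not depend on the instance, and its fixed operators are those of $X$. If $X$ is the signal (4), the entries of $\mathbb E[\hat X\mid S_J]$ are bounded by $\sup|\psi|+1$.*

**Proof** Take $d$ rational. The further block can be moved anywhere outside $J$ without changing the conditional expectation. Linear combinations can therefore be treated term by term, with one common further block.

Use induction on the depth of $X$. Restricting a signal to a smaller block does not increase its depth. Fixed weight nodes need no approximation.

*Case 1: $X$ is a sum (3).* Split $b$ into parts of size at most $d/2$, each contained in $J$ or disjoint from it. It suffices to treat one part, again called $b$.

Apply the induction hypothesis to $h$ on $b$, with the block $J\cup b$, further size $d/2$, and accuracy $\epsilon'$. Let $\hat X$ be (3) with $\hat h$ in place of $h$. Then

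$$\mathbb E[\hat X-X\mid S_{J\cup b}]=\frac1N\sum_{k\in b}e_k\otimes\Pi\bar x_k,\qquad e=\mathbb E[\hat h-h\mid S_{J\cup b}].$$

The entries of $e$ have a bound that does not depend on $\epsilon'$, and $\|e\|_{L^2}\le\epsilon'$. By (8) and lemma 1, the squared $L^2$ norm of the left side is at most $c\epsilon'+cN^{-2}$. Conditioning on $S_J$ can only reduce it.

*Case 2: $X$ is a signal $h$ with input nodes $X^1,\dots,X^r$.* Assume $\epsilon\le1$. By (10) and the Cauchy–Schwarz inequality, there is $\epsilon_1>0$ such that changing each input by at most $3\epsilon_1$ in $L^2$ changes $h$ by at most $\epsilon/3$ in $L^2$. The construction has four steps.

(i) Apply lemma 4 to all $X^s$, using the atoms of the circuit of $h$, a common $q$, and accuracy $\epsilon_1$. Then take the cells so small that every transversal has size at most $d/3$.

(ii) For each $s$ and each transversal $A$, apply the induction hypothesis to $X^s$ with the block $J\cup A$, further size $d/3$, and accuracy $\epsilon_1/\sum_A|c_A|$. Average $k$ copies of the resulting node. Give every copy its own *private* further block of size $d/3$, disjoint from all other blocks.

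Given $S_{J\cup A}$, the copies are i.i.d. with bounded second moment. For large $k$, their average is therefore within $2\epsilon_1/\sum_A|c_A|$ of $\mathbb E[X^s\mid S_{J\cup A}]$ in $L^2$. So each $X^s$ is within $3\epsilon_1$ of a finite sum of nodes, each of which reads only $J$, one transversal, and one private block.

List all these nodes as $Z^1,\dots,Z^p$ and insert the sums into (4). This gives a signal

$$h'_i(j)=\psi'\big(\mu_i,\tilde g_i^1(j),\dots,\tilde g_i^p(j)\big),\qquad \|h'-h\|_{L^2}\le\epsilon/3 .$$

Here $\tilde g^k$ is the argument formed from $Z^k$, and $\psi'$ is Lipschitz with $\sup|\psi'|\le\sup|\psi|$.

(iii) By (8) and lemmas 1 and 2, $\mathbb E\frac1N\sum_{i\in a}\|\tilde g_i^k\|\le c$. The expected fraction of pairs $(i,j)$ at which some argument exceeds $R$ in absolute value is thus at most $c/R$. Take $R$ large. For each mark, approximate $\psi'$ uniformly on $[-R,R]^p$ by a polynomial, and evaluate it at the arguments clipped to $[-R,R]$. This gives a signal $h''$ with

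$$\|h''-h'\|_{L^2}\le\epsilon/3,\qquad |h''_i(j)|\le\sup|\psi|+1/2 .$$

(iv) Condition on $S_J$, which fixes $x_i$ and $\mu_i$ for $i\in a$. Each entry $h''_i(j)$ is a linear combination of products

$$\prod_{k=1}^p\big(\operatorname{clip}_R\tilde g_i^k(j)/R\big)^{n_k}.$$

The absolute sum of the coefficients has a bound that does not depend on the instance.

Let the cells of each class form a family, and let the private blocks form one more family. Every factor depends on at most one block per family. Apply lemma 5 with $\delta=d/3$, placing $J'$ outside $J$, and set

$$\hat h=\sum_\pi c_\pi(h'')^\pi .$$

A substituted node $(Z^k)^\pi$ is again a node, so $\hat h$ is a signal. It reads $J$ and a block of size at most $d/3+d/3+d/3$.

The same substitutions serve all entries and all values of $S_J$. With sufficient accuracy in lemma 5, every entry of $\mathbb E[\hat h-h''\mid S_J]$ is at most $\min\big(1/2,\ \epsilon/(3\sqrt{|a|})\big)$ in absolute value. Adding the three errors proves both claims. ∎

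## 6 Performance Forecasts for Neural Networks

From here on $\kappa,L,T,B,\Lambda,\sigma,\ell$ and the score $\varphi$ are fixed, and constants may depend on them.

### 6.1 From Many Small Steps to Few Large Ones

SGD with small batches takes order $N$ steps, so it is not a circuit of fixed shape. It can, however, be coupled to one.

Fix $\beta\in(0,1)$. If the batch size is at least $\beta N$, call each batch a *group*. Otherwise join consecutive batches into groups of between $\beta N$ and $2\beta N$ examples, where the last group of an epoch may be smaller. In both cases an epoch has at most $\lceil1/\beta\rceil$ groups. The *coarse run* uses the same shuffles as the original run, but performs (2) once per group.

Let $\theta$ denote all parameters, and put $\|\theta-\theta'\|^2=\sum_l(\|W_l-W_l'\|^2+\|v_l-v_l'\|^2)$. All $\delta^l$ and all hidden activations are bounded. Hence $\|W_l\|_{op}\le c$ for $l\ge2$ throughout both runs.

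For two such parameter vectors and any example, an induction up and then down the layers gives

$$\|h^l-h'^l\|,\ \ \|\delta^l-\delta'^l\|,\ \ |\varphi(y,f)-\varphi(y,f')|\ \le\ c\min\big(1,\ \|\theta-\theta'\|+\|(W_1-W_1')x\|\big) \tag{12}$$

for $l\ge1$. Clipping enters in the downward induction, where it makes both factors of $\delta^l$ bounded entrywise. By (1) and (12), test scores differ by at most $c\|\theta-\theta'\|$. By (8), so do training scores on a regular sample.

**Lemma 6 (Accuracy of the Coarse Run)** *There is a function $\omega$ with $\omega(\beta)\to0$ as $\beta\to0$ such that, for every $N$, every configuration, and every regular training sample, the final parameters of the two runs satisfy $\mathbb E\|\theta-\tilde\theta\|^2\le\omega(\beta)$. The expectation is over the shuffles.*

**Proof** The runs coincide unless the batch size is below $\beta N$, so assume that it is. Add the terms of (2) one example at a time, and let $\Delta_k$ be the difference between the runs after $k$ visits. By (8), any stretch of at most $\tau N$ visits within one epoch moves either run by at most $c\tau^{1/4}$.

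At the next visit, the runs evaluate the gradient at the start of the current batch and of the current group, respectively. The difference $\Delta_k'$ of these two points satisfies $\|\Delta_k'\|\le\|\Delta_k\|+c\beta^{1/4}$.

Let $x$ be the next input. Apply the $W_1$-components of $\Delta_k$ and $\Delta_k'$ to $x$, and let $u$ and $u'$ be the norms of the results. Put $w=\min(1,\|\Delta_k'\|+u')$. Expanding the square, and using (12), $\|x\|^2\le\kappa N$, and (9),

$$\|\Delta_{k+1}\|^2-\|\Delta_k\|^2\le\frac cN\big((\|\Delta_k\|+u)w+w^2\big)\le\frac cN\big(\|\Delta_k\|^2+\|\Delta_k'\|^2+\chi(u)+\chi(u')\big).$$

Fix $\tau\in(0,1)$. Given the past, the next example is uniform among those not yet visited in the epoch. As long as at least $\tau N$ of them remain, (5) bounds the conditional mean of $\chi(u)+\chi(u')$ by

$$\frac K\tau\big(\varrho(\|\Delta_k\|^2)+\varrho(\|\Delta_k'\|^2)\big).$$

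Put $s_k=\mathbb E\|\Delta_k\|^2+\sqrt\beta$. Concavity of $\varrho$ gives $s_{k+1}\le s_k+c\varrho(s_k)/(\tau N)$. Since $\varrho$ is increasing, summing from the start $k_0$ of the epoch yields

$$\int_{s_{k_0}}^{s_k}\frac{ds}{\varrho(s)}\le\frac c\tau .$$

The integral of $1/\varrho$ diverges at zero, which is Osgood's condition. For fixed $\tau$, it follows that $s_k\to0$ uniformly as $s_{k_0}\to0$. The remaining visits of the epoch add at most $c\tau^{1/4}$ to $\|\Delta_k\|$.

Let $\beta\to0$ and then $\tau\to0$. If the mean squared difference tends to zero uniformly at the start of an epoch, it therefore does so at the end. Induction over the $T$ epochs finishes the proof. ∎

**Lemma 7 (The Coarse Run Is a Circuit)** *Let the mark of an example record its label and its group in each epoch, with "no group" allowed. Then the parameter updates of the coarse run are weight nodes, and its average score on a given block is an output. The circuit has one shape for all configurations.*

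**Proof** Pad with empty groups so that there are exactly $T\lceil1/\beta\rceil$ steps, and use induction over the steps. Group membership enters through the mark, and $\eta$ through the fixed operator $\eta\,\mathrm{Id}$. The first layer and the biases are weight nodes by (2).

For $l\ge2$, identify the index pairs $(j,j')$ with the coordinates of $\mathbb R^{m_lm_{l-1}}$. Copying a vector along one index and averaging over one index are operators of norm $1$. So $\delta_i^l(j)h_i^{l-1}(j')$ is a signal. The accumulated update $V(j,j')$ of $W_l$ is a linear combination of sums (3), with $\Pi$ the projection onto $\mathbb R$. Its entries are bounded, and its norm as a node is the Hilbert–Schmidt norm of the update.

The update acts on $h_i^{l-1}$ by averaging the signal $V(j,j')h_i^{l-1}(j')$ over $j'$. Its adjoint acts on $\delta_i^l$ by averaging the signal $V(j,j')\delta_i^l(j)$ over $j$. The initial $W_l$ and $W_l^*$ are fixed operators. Hence $h_i^l$, $\delta_i^l$ and $\varphi(y_i,f(x_i))$ all have the form (4). Every product involved has bounded factors, so it agrees with a bounded Lipschitz function of them. ∎

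### 6.2 Scores

Let $R_{\mathcal C}$ be the test score of the network trained on $N$ examples with configuration $\mathcal C$. It is a random variable that depends on the training sample and the shuffles.

**Theorem 2 (Forecast from a Pilot Sample)** *Fix $\kappa,L,T,B,\Lambda,\sigma,\ell,\varphi$ as in sections 2 and 4, and let $t\ge1$ and $\epsilon\in(0,1)$. There are $c_0>0$ and $N_0$ with the following property. For every $N\ge N_0$, each configuration $\mathcal C$ has a randomized estimator $\hat R_{\mathcal C}$, computed from a pilot of at most $N/t$ examples, such that for every distribution satisfying (1):*

*(a) For every configuration,*

$$\Pr\big(|R_{\mathcal C}-\mathbb ER_{\mathcal C}|>\epsilon\big)\le\epsilon .$$

*(b) For every list of at most $e^{c_0N}$ configurations, fixed in advance and evaluated on the same pilot,*

$$\Pr\Big(\max_{\mathcal C}|\hat R_{\mathcal C}-\mathbb ER_{\mathcal C}|>\epsilon\Big)\le\epsilon .$$

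*The same holds for the training score.*

**Proof** Put $\epsilon'=\epsilon^2/8$. By lemmas 1 and 6, fix $\beta$ so that for large $N$ the scores of the original and the coarse run differ by at most $\epsilon'$ in mean absolute value.

Take the circuit of lemma 7 with training block $(0,1]$. Let $F$ be its average score on $(1,2]$ for the test score, or on $(0,1]$ for the training score. Theorem 1 with $J=\emptyset$ and $d=1/(2t)$ gives an output $\hat F$ with

$$|\mathbb E\hat F-\mathbb EF|\le\epsilon'$$

whenever the marked examples are i.i.d. and the sample size is divisible by $Q$. Take $Q$ large enough for the uses of lemma 3 below as well. It remains to meet these two requirements.

*Divisibility.* Let $N'$ be the least multiple of $Q$ with $N'\ge N$. Use both circuits at size $N'$, with learning rate $\eta N'/N\le2B$. Condition (1) still holds. If the $N'-N$ added training examples are marked "no group", the circuit reproduces the coarse run exactly.

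*Independence of the marks.* Generate each shuffle by sorting i.i.d. uniform times in $[0,1]$, one per example. A group consists of the ranks in a deterministic interval $(p,p']$. Replace it by the examples whose times lie in $(p/N,p'/N]$, and mark the added examples by the same rule. The marked examples are now i.i.d.

At a boundary $p$, the number of examples that change sides is $|\mathrm{Bin}(N,p/N)-p|$, which has mean at most $\sqrt N$. In total, $O(\sqrt N)$ marks change in expectation. By lemma 2, the resulting change in the parameters, and hence in the score, tends to zero in probability, uniformly over configurations and distributions.

*Conclusion.* The test score of the circuit's network is $\mathbb E[F\mid S_{(0,1]}]$. In the training case its score is $F$ itself, up to $O(1/N)$. By lemmas 1 and 3, either is as close to $\mathbb EF$ in mean as desired. Thus, for large $N$,

$$\mathbb E|R_{\mathcal C}-\mathbb EF|\le2\epsilon'.$$

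This gives $\mathbb E|R_{\mathcal C}-\mathbb ER_{\mathcal C}|\le4\epsilon'$, and Markov's inequality proves (a).

Define $\hat R_{\mathcal C}$ as $\hat F$, evaluated on the pilot with uniform times drawn by the estimator. It reads at most $N'/(2t)\le N/t$ examples and does not use the distribution. Its bias for $\mathbb ER_{\mathcal C}$ is at most $3\epsilon'\le\epsilon/2$.

The shape of $\hat F$ is the same for all configurations, and so is the event that the pilot is regular. By lemmas 1 and 3, the probability in (b) is at most

$$cN^{-3}+8e^{c_0N}e^{-c_{\epsilon/2}N}.$$

Take $c_0=c_{\epsilon/2}/2$. ∎

Letting $t\to\infty$ and $\epsilon\to0$ sufficiently slowly gives uniformly consistent forecasts from $o(N)$ examples, for any prescribed list length $e^{o(N)}$. Part (b) also justifies model selection. With probability at least $1-\epsilon$, the candidate with the best forecast has an expected score at size $N$ within $2\epsilon$ of the best on the list.

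### 6.3 Error Rate, Recall, Precision, and $F_1$

These measures are discontinuous in the network's output. Like the $\xi\alpha$-estimators, the following forecasts err on the conservative side.

**Corollary 1 (Conservative Forecasts)** *In the setting of theorem 2, fix $\nu>0$. For large $N$ and every configuration, a pilot of at most $N/t$ examples yields $\widehat{TP},\widehat{FN},\widehat{FP}$ such that, with probability at least $1-\epsilon$, each of*

$$TP-\widehat{TP},\qquad\widehat{FN}-FN,\qquad\widehat{FP}-FP$$

*lies between $0$ and $\epsilon+\Pr_x(|f(x)|\le\nu)$. Here $f$ is the network trained on $N$ examples. On this event, inserting the forecasts into the formulas of section 2.2 gives an upper bound on $Err$ and lower bounds on $Rec$, $Prec$ and $F_1$, wherever the ratios are defined.*

**Proof** Let $r(u)=\min(1,\max(0,u/\nu))$, and consider the scores

$$\mathbf 1\{y=1\}\,r(u),\qquad\mathbf 1\{y=1\}(1-r(u)),\qquad\mathbf 1\{y=-1\}(1-r(-u)).$$

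The first test score is at most $TP$. The other two are at least $FN$ and $FP$, respectively. Each differs from its counterpart by at most $\Pr_x(|f(x)|\le\nu)$.

By theorem 2 with accuracy $\epsilon/6$, all three are forecast within $\epsilon/3$ with probability at least $1-\epsilon$. Subtract $\epsilon/3$ from the first forecast and take the positive part. Add $\epsilon/3$ to the other two. The last claim follows because the four measures are monotone in $TP$, $FN$ and $FP$. ∎

### 6.4 How Small Can the Pilot Be?

The saving in theorem 2 cannot be a fixed power of $N$ at all accuracies. The proof adapts the moment-matching argument for unseen species [Orlitsky et al., 2016][Wu and Yang, 2019].

**Theorem 3 (No Polynomial Saving)** *There is a choice of $\kappa,L,T,B,\ell,\varphi$ and of configurations with the following property. For every $\gamma\in(0,1)$ there is $\epsilon>0$ such that, for large $N$, every estimator using $n=\lceil N^{1-\gamma}\rceil$ examples misses $\mathbb ER_{\mathcal C}$ by more than $\epsilon$, with probability at least $1/3$, on some distribution satisfying (1).*

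**Proof** Take $\kappa=L=T=B=\eta=1$, zero initial parameters, and $\ell(y,u)=-yu$. Let $x=\sqrt Ne_k$ with probability $p_k\le1/N$, and let $y=1$. After training, $f(\sqrt Ne_k)$ is one plus the number of occurrences of word $k$. With $\varphi(y,u)=\min(1,\max(0,2-u))$,

$$\mathbb ER_{\mathcal C}=\sum_kp_k(1-p_k)^N .$$

Choose an integer $D>1/\gamma$, and put $\lambda_j=(1+j/D)/4$ for $0\le j\le D$. Let $\pi_0$ and $\pi_1$ give $\lambda_j$ the weight $2^{1-D}\binom Dj$, for even and for odd $j$ respectively. These probability measures have equal moments of all orders below $D$, while

$$\int e^{-\lambda}\,d(\pi_0-\pi_1)=2^{1-D}e^{-1/4}\big(1-e^{-1/(4D)}\big)^D=:3\epsilon>0 .$$

Under prior $s\in\{0,1\}$, each of $4N$ words independently receives the rate $\lambda_j$ with probability $\pi_s(\lambda_j)/(4\lambda_j)$, and the rate $0$ otherwise. Let $p_k$ be proportional to the rates. The total rate divided by $N$ tends to $1$ in probability. Hence $\max_kp_k\le1/N$ with probability tending to one, and $\mathbb ER_{\mathcal C}\to\int e^{-\lambda}d\pi_s$ in probability.

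Put $a=2n/N$. Reveal for each word an independent Poisson count with mean $a$ times its rate. With probability tending to one, these counts supply at least $n$ i.i.d. examples. A given word has count $j\ge1$ with probability

$$\frac14\int e^{-a\lambda}\frac{a^j\lambda^{j-1}}{j!}\,d\pi_s(\lambda).$$

Expand the exponential. All powers of $\lambda$ below $D$ cancel between the priors, so the two laws of one count are within $O(a^{D+1})$ in total variation. For all words together the distance is $O(Na^{D+1})\to0$.

No test therefore distinguishes the priors with success probability above $1/2+o(1)$. An estimator that is $\epsilon$-accurate with probability at least $2/3$ on all distributions satisfying (1) would give such a test. ∎

## 7 Summary and Conclusions

The performance of a network on a sample that has not yet been collected can be estimated from a vanishing fraction of that many examples. This holds for the training procedure of definition 1, at fixed depth and a fixed number of epochs, and for every distribution with the scaling (1). It needs neither convexity nor a model of the data, and it is uniform in the widths and the batch size. One pilot serves exponentially many candidate networks. Theorem 1 is not specific to networks and applies to any computation that can be written as a circuit.

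The result shows what a pilot sample determines, but it is not yet a practical procedure. The estimator costs a constant multiple of one training pass over the pilot. However, this constant and $N_0$ come from nested approximations and are extremely large, and no explicit growth rate for $t$ is obtained.

Several questions remain open. The smallest pilot size that gives consistency lies between $N^{1-o(1)}$ and $o(N)$, and its exact order is not determined here. The proof does not cover ReLU activations, or unclipped training of wide deep networks from a general initialization. It also leaves open how fast the number of epochs may grow with $N$.
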